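# Sample-Size Thresholds for the Diffusivity and the Hermite Rank of a Homogenization Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to estimate the diffusivity $C$ and the Hermite rank $m$ of a slow/fast system with a fractional Ornstein–Uhlenbeck fast variable, as $m\to\infty$. The observable is a multiple of the $m$-th Hermite polynomial, the self-similarity index $h\in(1/2,1)$ of the limit is fixed and known, and the scale parameter is below an explicit polynomial bound. Direct observation of the Hermite process is included. With $N=m^{\gamma+o(1)}$ equally spaced observations there are three thresholds. If $m$ is known, $C$ can be estimated consistently for $\gamma>1$ and cannot for $\gamma<1$. If $m$ is unknown, the threshold moves to $\gamma=2$. The threshold for recovering $m$ exactly, with $C$ unknown, is $\gamma=3$. The lower bounds apply to all estimators. By contrast, the renormalized quadratic variation is consistent if and only if $mN^{-(2-2h)/m}\to0$, which requires a sample size superexponential in $m$.

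## 1 Introduction

This article asks how many observations $(X^\varepsilon_{i\delta})_{0\le i\le N}$, $\delta=1/N$, of the slow component of
$$dX^\varepsilon_t=\varepsilon^{h-1}G(Y^\varepsilon_t)\,dt,\qquad dY^\varepsilon_t=-\varepsilon^{-1}Y^\varepsilon_t\,dt+\sigma\varepsilon^{-H}dB^H_t \tag{1.1}$$
are needed to identify its homogenization limit. Here $X_0^\varepsilon=0$, the process $Y^\varepsilon$ is stationary with unit variance, $G$ has Hermite rank $m$, and $h=H^*(m)=1-m(1-H)\in(1/2,1)$. As $\varepsilon\to0$, the slow component converges to $X^0=\sqrt C\,Z^{h,m}$, where $Z^{h,m}$ is the standard Hermite process of order $m$ [8, 15]. We take
$$G=\big(C\,h(2h-1)\,\Gamma(2H-1)^m/m!\big)^{1/2}H_m . \tag{1.2}$$
For such $G$ and fixed $m$, Alonso-Martin [1] proves that
$$C_{\varepsilon,\delta}=N^{2h-1}\sum_{i=0}^{N-1}\big(X^\varepsilon_{(i+1)\delta}-X^\varepsilon_{i\delta}\big)^2 \tag{1.3}$$
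converges to $C$ in $L^2$ when $\delta\to0$ and $\varepsilon/\delta\to0$. This estimator does not involve $m$. Estimation of $m$ is set aside in [1], on the grounds that it would need access to $Y^\varepsilon$ or to $G$.

We find how far such results can be extended in the rank. We fix $h$, assume it known, and work in the regime
$$m\to\infty,\qquad \frac{\log N}{\log m}\to\gamma\in[0,\infty),\qquad (\varepsilon/\delta)^{h-1/2}=O(\delta m^{-2}). \tag{1.4}$$
The value $\varepsilon=0$ is allowed. Theorems 4.1 and 5.1 give the following picture.

| Task | Impossible if | Possible if |
|---|---|---|
| Estimate $C$ consistently, $m$ known | $\gamma<1$ | $\gamma>1$ |
| Estimate $C$ consistently, or $m$ up to a factor $1+o(1)$, both unknown | $\gamma<2$ | $\gamma>2$ |
| Recover $m$ exactly, $C$ unknown | $\gamma<3$ | $\gamma>3$ |

In particular, no estimator of $C$ is consistent uniformly in the rank, even with perfect scale separation. On the other hand, polynomially many observations of the slow component determine the rank. The estimator (1.3) is far from optimal: by Theorem 3.1 it needs more than $m^{m/(2-2h)}$ observations. We do not treat the critical values of $\gamma$. For $\varepsilon>0$ the upper bounds are proved only for the observable (1.2).

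Here is an informal explanation. At high rank, the Gaussian field behind the process has the form $\xi+\phi/\sqrt m$, where $\xi$ is one Gaussian variable and $\phi$ is nearly log-correlated. Moreover,
$$\frac{H_m(\xi+\phi/\sqrt m)}{\sqrt{m!}}\approx\Big(\frac2{\pi m}\Big)^{1/4}e^{\xi^2/4}\,e^{s\phi/2+\phi^2/(4m)}\cos(\theta+\phi),\qquad s=\frac{\xi}{\sqrt m},\quad\theta\approx m\Big(s-\frac\pi2\Big).$$
The size of the increments reveals only $Ce^{\xi^2/2}/\sqrt m$. The slope $s$ becomes visible at $N\approx m$, and the curvature $1/m$ at $N\approx m^2$. Separating $1/m$ from $1/(m+1)$ would suggest $N\approx m^4$. However, the relation between $\theta$, $s$ and the integer $m$ acts as a vernier scale and lowers the cost to $m^3$.

To our knowledge, earlier work on inference keeps the rank fixed. This includes the quadratic variations of Hermite processes in [16, 7], their modification in [3], and the multiscale results of [1, 2]. Hermite processes of different orders have different tails, hence different laws [4], but this gives no sample size. The instability of ranks in [5] concerns perturbations of $G$ that change the limiting index, whereas here $h$ stays fixed. Moldavskaya [13] studies high-rank limits of tail and iterated-logarithm constants, where a log-gas appears.

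Several tools are borrowed. The renormalized cosine of a log-correlated field is the real part of imaginary multiplicative chaos [9], and we control it by a martingale in the scale, as in [10]. The thresholds come from the corrections to this leading term. We bound total variation by localized integration by parts, as in [6]. Malliavin nondegeneracy for Hermite processes of fixed order is studied in [11, 12]. We prove a version in which the order and the dimension both grow.

### 1.1 Organization of the article and Notation

Section 2 expands the process at high rank. Section 3 treats the quadratic variation, Section 4 proves the lower bounds, and Section 5 constructs the estimators. Technical proofs are in two appendices.

We put $a=2-2h\in(0,1)$, $\mu=1/m$ and $\kappa=a/m=2-2H$. The letters $K,c$ denote positive constants that may change from line to line, and $\mathrm i=\sqrt{-1}$. The variable $\xi$ is defined in Section 2.2.

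We write $A=\mathcal O(b)$ if, for all $p$ and $R$, the $L^p$ norm of $A$ given $\xi=x$ is at most $m^{o(1)}b$, uniformly in $|x|\le R$ and in all indices. We write $A=O_\prec(b)$ if, for all $R,c>0$, the probability $\mathbb P(|\xi|\le R,\ |A|>m^cb)$ decays faster than every power of $m$. The first property implies the second. The second is preserved by maxima over polynomially many indices.

## 2 Preliminaries

### 2.1 Hermite polynomials of high degree

Let $p_k=H_k/\sqrt{k!}$, so that $p_k'=\sqrt k\,p_{k-1}$. Cramér's inequality states that $|p_k(y)|\le Ke^{y^2/4}$ for all $k,y$. Put
$$\Omega_k(y)=k+\frac12+\frac1{8k}-\frac{y^2}4,\qquad\vartheta_k(y)=\int_0^y\sqrt{\Omega_k},\qquad\theta_k=\vartheta_k-\frac{k\pi}2 .$$
We need the following form of the Liouville–Green approximation [14].

**Lemma 2.1.** *Locally uniformly in $y$,*
$$p_k(y)=\Big(\frac2{\pi k}\Big)^{1/4}e^{y^2/4}\Big[\Big(1+\frac{y^2-2}{16k}\Big)\cos\theta_k(y)+O(k^{-2})\Big].$$

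*Proof.* The function $e^{-y^2/4}p_k$ solves $u''+(k+\frac12-\frac{y^2}4)u=0$. Since $\Omega_k^{1/4}(\Omega_k^{-1/4})''=\frac1{8k}+O(k^{-2})$, the function $(2/\pi)^{1/4}\Omega_k^{-1/4}\cos\theta_k$ solves the same equation with the coefficient perturbed by $O(k^{-2})$.

Both functions have the parity of $k$. Their initial data agree up to a factor $1+O(k^{-2})$. Indeed, for even $k$, Stirling's formula gives $p_k(0)=(-1)^{k/2}(2/\pi)^{1/4}(k+\frac12)^{-1/4}(1+O(k^{-2}))$, and for odd $k$ we use $p_k'(0)=\sqrt k\,p_{k-1}(0)$. Apply Gronwall's lemma to $u'^2+ku^2$, with $u$ the difference of the two functions, and expand $\Omega_k^{-1/4}$. ∎

We also use a product formula for Wick powers. Let $(A,A')$ and $(B,B')$ be independent centred Gaussian pairs with $\operatorname{Var}A=\operatorname{Var}A'=\sigma^2$ and $\operatorname{Cov}(B,B')=b\ge0$. The Wick binomial formula gives
$$\frac1{m!}\mathbb E\big[{:}(A+B)^m{:}\;{:}(A'+B')^m{:}\,\big|\,A,A'\big]=(\sigma^2+b)^m\,\mathbf E\big[p_{m-r}(A/\sigma)\,p_{m-r}(A'/\sigma)\big], \tag{2.1}$$
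where $\mathbf E$ averages over $r\sim\mathrm{Bin}(m,b/(\sigma^2+b))$.

### 2.2 Hermite processes: a decomposition by scales

Let $\varphi\ge0$ be even and supported in $[-\frac12,\frac12]$, with $\int\varphi^2=1$, and let $\rho=\varphi*\varphi$. We use two choices: the *box kernel* $\mathbf 1_{[-1/2,1/2]}$ and one fixed *smooth kernel*. For a white noise $\mathcal W$ on $\mathbb R^2$, set $W_0=0$ and
$$dW_u(t)=\int_{\mathbb R}e^{u/2}\varphi(e^u(t-z))\,\mathcal W(du,dz),\qquad Y_v=\sqrt\kappa\int_{-\infty}^ve^{\kappa u/2}dW_u,\qquad y_v=e^{-\kappa v/2}Y_v .$$
Then $d\langle W(t),W(t')\rangle_u=\rho(e^u(t-t'))\,du$, and $y_v(t)$ is standard Gaussian. Let $\mathcal F_v$ be generated by the noise at levels $u\le v$. The noise at levels $u>v$ acts independently on time sets at distance at least $e^{-v}$.

The covariance $K_v$ of $Y_v$ satisfies $0\le K_v(t)\le c_\kappa|t|^{-\kappa}$, with equality on the right for $|t|\ge e^{-v}$. Here $c_\kappa=1-\kappa\int_0^1(1-\rho(u))u^{\kappa-1}du$. Hence $\alpha_m=(h(2h-1)c_\kappa^{-m})^{1/2}$ has a finite positive limit. The martingale
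$$Z_v(f)=\alpha_m\int f(t)\,e^{av/2}p_m(y_v(t))\,dt$$
converges to a limit $Z(f)$, and
$$\|Z(f)-Z_v(f)\|_2^2\le Ke^{-(1-a)v}\|f\|_2^2 . \tag{2.2}$$
This limit is the normalized $m$-th Wick power of a field with spectral density proportional to $|\lambda|^{\kappa-1}$. So $t\mapsto Z(\mathbf 1_{[0,t]})$ is the standard Hermite process [15], for either kernel.

We now single out the slowest mode.

* For the smooth kernel, let $\xi=Y_0(0)$ and $\Phi_0=\sqrt m\,(Y_0-\xi)$.
* For the box kernel, $c_\kappa=1/(1+\kappa)$ and $K_0(t)=c_\kappa+\kappa c_\kappa(1-|t|)$ for $|t|\le1$. After enlarging $\mathcal F_0$, we can write $Y_0=\xi+\sqrt{c_\kappa/m}\,\Phi_0$ on $[0,1]$. Here $\xi\sim\mathcal N(0,c_\kappa)$ is independent of the Gaussian process $\Phi_0$, whose covariance is $a(1-|t|)$.

In both cases we put $\Phi_v=\Phi_0+\sqrt a\,W_v$.

### 2.3 Fast component

Let $e_\varepsilon(t)=\varepsilon^{-1}e^{-t/\varepsilon}\mathbf 1_{t>0}$. The field $Y_\infty*e_\varepsilon$ has variance $c_\kappa\Gamma(1-\kappa)\varepsilon^{-\kappa}$ and spectral density proportional to $|\lambda|^{1-2H}/(1+\varepsilon^2\lambda^2)$. It is therefore a multiple of $Y^\varepsilon$ in law. By (1.2) we may take
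$$X^\varepsilon_t=\sqrt C\,Z^\varepsilon(\mathbf 1_{[0,t]}),\qquad Z^\varepsilon(f)=\frac{\alpha_m}{\sqrt{m!}}\int f\;{:}(Y_\infty*e_\varepsilon)^m{:}\;.$$

**Lemma 2.2.** *We have $\|Z^\varepsilon(f)-Z(f)\|_2^2\le K\varepsilon^{1-a}\|f\|_2^2$, with $K$ independent of $m$.*

*Proof.* The left side equals $h(2h-1)\iint f(t)f(t')(k_2^m-2k_1^m+|\cdot|^{-a})(t-t')\,dt\,dt'$. Here $k_j(t)=\mathbb E|t-\varepsilon T_j|^{-\kappa}$, with $T_1$ standard exponential and $T_2$ standard Laplace. Jensen's inequality gives
$$(|t|+\varepsilon)^{-a}\le k_j(t)^m\le\mathbb E|t-\varepsilon T_j|^{-a}.$$
By scaling, both bounds are within $K\varepsilon^{1-a}$ of $|t|^{-a}$ in $L^1(\mathbb R)$. Young's inequality concludes the proof. ∎

### 2.4 Expansion at high rank

Fix a cutoff $v_*\sim(\log m)^2$. By (2.2), replacing $Z$ with $Z_{v_*}$ causes an $L^2$ error smaller than every power of $m$.

Let $0\le v\le v_*$ and $t\in[0,1]$. Given $\xi=x\in[-R,R]$, the variable $y_v(t)-x$ is Gaussian with mean and variance $\mathcal O(1/m)$. By Cramér's inequality, the event $|y_v(t)|>R+1$ contributes less than every power of $m$ to the moments below. We may therefore apply Lemma 2.1 at $y=y_v(t)$.

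Put $s=\xi/\sqrt m$, $\theta=\theta_m(\xi)$ and $P_r=(\pi m/2)^{1/4}p_{m-r}$. Define
$$g_r(v,t)=e^{-\xi^2/4-r\kappa v/2}P_r(y_v(t)),\qquad M_r(f)=e^{av_*/2}\int f(t)\,g_r(v_*,t)\,dt,$$
$$\mathcal M_\omega(f)=\int f(t)\,e^{\omega\Phi_{v_*}(t)-\omega^2av_*/2}\,dt .$$

**Lemma 2.3.** *Let $r\le2$, and let $|f|\le K$ be supported in a subinterval of $[0,1]$ of length $\ell$.*

*(a) For $\omega=\mathrm i+s/2$, both $M_r(f)$ and $\mathcal M_\omega(f)$ are $\mathcal O(\ell^h)$, and*
$$M_r(f)=\operatorname{Re}\{\omega^re^{\mathrm i\theta}\mathcal M_\omega(f)\}+\mathcal O(\ell^h/m).$$
*For $\omega=\mathrm i$ the same holds with error $\mathcal O(\ell^hm^{-1/2})$.*

*(b) Use the box kernel. Let $m\le m'\le4m$ and $\theta_m(x)\equiv\theta_{m'}(x')\pmod{2\pi}$. Construct $M_r$ from $(m,\xi=x)$ and $M_r'$ from $(m',\xi=x')$, with the same $\Phi_0$, $W$ and $v_*$. Then, locally uniformly in $x,x'$,*
$$M_r(f)-M_r'(f)=\mathcal O(\ell^h\Delta),\qquad\Delta=\Big|\frac x{\sqrt m}-\frac{x'}{\sqrt{m'}}\Big|+\Big|\frac1m-\frac1{m'}\Big|+m^{-3/2}.$$

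*Proof.* Expanding the exponentials in the definition of $y_v$ gives
$$\phi:=\sqrt m\,(y_v-\xi)=\Phi_v-\tfrac12avs+\mu\dot\Phi_v+\mathcal O(m^{-3/2}). \tag{2.3}$$
Here $\dot\Phi_v=\frac12a^{3/2}\int_0^vu\,dW_u-\frac12av\Phi_v$, with an additional term $-\frac a2\Phi_0$ for the box kernel. For $r\le3$, Lemma 2.1 shows that $e^{-\xi^2/4}P_r(y_v)$ equals
$$\Big(1+\frac{s^2}{16}+\frac{2r-1}8\mu\Big)e^{s\phi/2+\mu\phi^2/4}\cos\Big(\theta+\frac{r\pi}2+\Big(1+\frac\mu4-\frac{s^2}8\Big)\phi-\frac r2(s+\mu\phi)\Big)+\mathcal O(m^{-3/2}).$$
Consequently
$$g_r=\operatorname{Re}\Big\{\mathrm i^re^{\mathrm i\theta+\mathrm i\Phi_v}\Big[1+\frac s2(\Phi_v-\mathrm iav-\mathrm ir)+\mu\Pi_r+s^2\Pi_r'\Big]\Big\}+\mathcal O(m^{-3/2}), \tag{2.4}$$
where $\Pi_r,\Pi_r'$ are fixed polynomials in $(v,\Phi_v,\dot\Phi_v)$.

It follows that $g_r=\operatorname{Re}\{\omega^re^{\mathrm i\theta+\omega\Phi_v-(\omega^2+1)av/2}\}$ up to $\mathcal O(1/m)$ for $\omega=\mathrm i+s/2$, and up to $\mathcal O(m^{-1/2})$ for $\omega=\mathrm i$. For the box kernel, $\Phi$ and $\dot\Phi$ depend on neither $m$ nor $\xi$. So (2.4) gives $g_r-g_r'=\mathcal O(\Delta)$ in the setting of (b).

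It remains to integrate these pointwise bounds. Itô's formula gives
$$M_r(f)=\int fg_r(0,\cdot)+\sqrt{a(1-r\mu)}\int_0^{v_*}\!\!\int f(t)\,e^{(a+\kappa)v/2}g_{r+1}(v,t)\,dW_v(t)\,dt,$$
and the analogous identity for $\mathcal M_\omega$. For adapted $\zeta$ and $p\ge2$, the Burkholder–Davis–Gundy and Minkowski inequalities yield
$$\Big\|\iint f\,e^{av/2}\zeta_v\,dW_v\,dt\Big\|_p^2\le K\sup_{v,t}\|\zeta_v(t)\|_p^2\int_0^\infty e^{av}\ell\,(\ell\wedge2e^{-v})\,dv\le K\ell^{2h}\sup_{v,t}\|\zeta_v(t)\|_p^2 . \tag{2.5}$$
Apply (2.5) to the integrands and to their differences. The initial terms carry a factor $\ell\le\ell^h$. ∎

## 3 The quadratic variation at high rank

We first find the range of validity of (1.3). Condition (1.4) is not needed here.

**Theorem 3.1.** *Let $m\to\infty$, $\varepsilon/\delta\to0$ and $\lambda_m:=mN^{-a/m}\to\lambda\in[0,\infty]$. If $\lambda<\infty$, then $C_{\varepsilon,\delta}/C$ converges in law to*
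$$\mathcal Q_\lambda=e^{-\lambda}\sum_{k\ge0}\frac{\lambda^k}{k!}\,p_k(\xi_0)^2=\sum_{j\ge0}\frac{\lambda^j}{(j!)^2}H_{2j}(\xi_0),\qquad\xi_0\sim\mathcal N(0,1).$$
*If $\lambda=\infty$, then $C_{\varepsilon,\delta}\to0$ in probability. Thus $C_{\varepsilon,\delta}$ is consistent if and only if $\lambda=0$.*

*Proof.* The two series agree because $p_k^2=\sum_j\binom kjH_{2j}/j!$. Take $C=1$. Lemma 2.2 gives $\|C_{\varepsilon,\delta}^{1/2}-C_{0,\delta}^{1/2}\|_2\le K(\varepsilon/\delta)^{h-1/2}$, so we may take $\varepsilon=0$.

Use the box kernel and let $\xi_0=\xi/\sqrt{c_\kappa}$. By (2.1),
$$\mathbb E[C_{0,\delta}\mid\xi]=\mathbf E\,p_k(\xi_0)^2,\qquad k\sim\mathrm{Bin}\big(m,\ \lambda_m|t-t'|^\kappa/m\big),$$
where $(t,t')$ has density $h(2h-1)|t-t'|^{-a}$ on $[0,1]^2$. If $\lambda=\infty$, then $k\to\infty$ in probability. By Lemma 2.1 the conditional expectation tends to zero pointwise, which proves that case. If $\lambda<\infty$, then $k$ converges in total variation to a Poisson variable. So the conditional expectation tends to $\mathcal Q_\lambda$ in $L^1$.

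By Fatou's lemma it remains to show that $\limsup\mathbb E\,C_{0,\delta}^2\le\mathbb E\,\mathcal Q_\lambda^2$. Let $r(l)\le K(1+|l|)^{-a}$ be the correlation of the increments. We use the chaos decomposition of [1, Section 5]. The inner product of the contractions of order $m-j$ of two normalized increments at lag $l$ is
$$h^2(2h-1)^2\int_{[0,1]^4}\big(|t_1-t_2||t_3-t_4|\big)^{-\kappa(m-j)}\big(|t_1-t_3+l||t_2-t_4+l|\big)^{-\kappa j}\,dt .$$
By Hölder's inequality this is at most $r(l)^{2j/m}$. Hence
$$\mathbb E\,C_{0,\delta}^2\le\sum_{j=0}^m\binom mj^2\binom{2j}j\frac1{N^2}\sum_{i,i'}r(i-i')^{2j/m}.$$
The terms with $2\kappa j>1/2$ sum to at most $K9^mN^{-1/2}$. This vanishes because $N\ge(cm)^{m/a}$. Each remaining term is at most
$$K^{2j/m}\,\frac{\lambda_m^{2j}(2j)!}{(j!)^4}\iint_{[0,1]^2}|t-t'|^{-2\kappa j}\,dt\,dt' .$$
By dominated convergence, the sum of these bounds tends to $\sum_j\lambda^{2j}(2j)!/(j!)^4=\mathbb E\,\mathcal Q_\lambda^2$. ∎

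## 4 Lower bounds for all estimators

For a compact interval $I$ of positive length, let $\mathbf P_m^I$ be the law of the observations when the rank is $m$ and $\log C$ is uniform on $I$. In each comparison below, $h$, $N$ and $\varepsilon$ are the same under both laws.

**Theorem 4.1.** *Assume (1.2) and (1.4).*

1. *If $\gamma<1$, then $\limsup d_{TV}\big(\mathbf P_m^{[0,1/4]},\mathbf P_m^{[-1,-1/8]}\big)<1$. Hence no estimator of $C$ is consistent for every $C>0$, even if it uses $m$.*
2. *If $\gamma<2$, then $\limsup d_{TV}\big(\mathbf P_m^{[0,1/4]},\mathbf P_{4m}^{[1/2,1]}\big)<1$. Hence no estimator of $C$, or of the rank up to a factor $1+o(1)$, is consistent for every $C>0$ under both ranks $m$ and $4m$.*
3. *If $\gamma<3$, then $d_{TV}\big(\mathbf P_m^I,\mathbf P_{m+4}^I\big)\to0$ for every $I$. Hence no estimator recovers the rank with probability tending to one, for every $C>0$, under both ranks $m$ and $m+4$.*

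We use the box kernel. Let $F^{m,x}$ be the vector with entries $F_i=N^hM_0(\mathbf 1_{[i\delta,(i+1)\delta]})$, $0\le i<N$, given $\xi=x$. The main step is the following comparison, proved in Appendix A.

**Proposition 4.2.** *Assume (1.4).*

*(a) The total variation distance between the vector of increments of $X^\varepsilon$ and*
$$\sqrt C\,\alpha_m(\pi m/2)^{-1/4}\delta^h\,e^{\xi^2/4}F^{m,\xi} \tag{4.1}$$
*tends to zero. It does not depend on $C$.*

*(b) In the setting of Lemma 2.3(b), suppose that $\sqrt N\Delta\le m^{-c}$ for a fixed $c>0$. Then $d_{TV}(F^{m,x},F^{m',x'})\to0$, locally uniformly in $x,x'$.*

*Proof of Theorem 4.1.* By part (a), we may replace the data with (4.1). In each case we choose a rank $m'$ and a map $x\mapsto x'$ such that $\theta_{m'}(x')\equiv\theta_m(x)\pmod{2\pi}$. We then match the prefactors in (4.1) exactly, by setting
$$C'=C\,(\alpha_m/\alpha_{m'})^2(m'/m)^{1/2}e^{(x^2-x'^2)/2}.$$
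Note that $\alpha_m/\alpha_{m'}\to1$ and that $\vartheta_m'=\sqrt m\,(1+O(1/m))$ on compact sets.

**Case 1.** Let $m'=m$ and $\vartheta_m(x')=\vartheta_m(x)+2\pi\lfloor\sqrt m/(2\pi)\rfloor$. Then $x'=x+1+o(1)$ and $\Delta=O(m^{-1/2})$. Also $\log(C'/C)=-x-\frac12+o(1)$.

**Case 2.** Let $m'=4m$ and
$$\vartheta_{4m}(x')=\vartheta_m(x)+6\pi\lfloor\vartheta_m(x)/(2\pi)\rfloor-\tfrac\pi2\,(m\bmod4).$$
Then $x'=2x+O(m^{-1/2})$, so $\Delta=O(1/m)$. Also $\log(C'/C)=\log2-\frac32x^2+o(1)$.

**Case 3.** Let $m'=m+4$ and $\vartheta_{m+4}(x')=\vartheta_m(x)$. Then $x'=x+O(1/m)$, so $\Delta=O(m^{-3/2})$. Also $C'/C\to1$.

In each case the hypothesis on $\gamma$ gives $\sqrt N\Delta\le m^{-c}$. By part (b), the conditional laws of (4.1) under $(m,C,x)$ and $(m',C',x')$ are at distance $o(1)$. The map $(\log C,x)\mapsto(\log C',x')$ is injective and piecewise smooth. Its Jacobian tends to $1$, $1/2$ and $1$ respectively.

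In Cases 1 and 2, take $c$ times Lebesgue measure on $[0,\frac14]\times[0,\frac13]$. For small fixed $c$, it is dominated by the law of $(\log C,\xi)$ under the first hypothesis. Its image is dominated by the corresponding law under the second. The two laws of the data thus have components of mass $c/12$ at distance $o(1)$. Their distance is at most $1-c/12+o(1)$.

In Case 3, restrict the law of $(\log C,\xi)$ to $|\xi|\le R$. Its image is at distance $o(1)$ from the same restriction under rank $m+4$. Now let $R\to\infty$.

Finally, by dominated convergence, an estimator consistent for every $C$ would separate the two mixtures with error probability tending to zero. ∎

## 5 Consistency above the thresholds

The estimators use the fluctuations in time of a local quadratic variation. Define coefficients $\beta_j$ by $\sum_{j=0}^6\beta_jz^j=\big((z-4^a)/(1-4^a)\big)^6$. For a block length $n$, put
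$$q_i=\sum_{j=0}^6\beta_j\,\frac{\big(X^\varepsilon_{(i+2^j)\delta}-X^\varepsilon_{(i-2^j)\delta}\big)^2}{(2^{j+1}\delta)^{2h}},\qquad Q_l=\frac1n\sum_{i=ln}^{ln+n-1}q_i .$$
The coefficients $\beta_j$ remove the oscillating part of $p_m^2$.

Let $B=\lfloor N/(2n)\rfloor-4$, $E_1=\{1,\dots,B\}$ and $E_2=\{B+1,\dots,2B\}$. For a set $J\subset E_1\cup E_2$ of consecutive blocks, write $\langle\cdot\rangle_J$ for the average over $l\in J$. Define
$$S_J=\langle Q_l\rangle_J,\qquad U_J=\frac{\langle(Q_{l+1}-Q_l)(Q_{l+5}-Q_{l+4})\rangle_J}{\varrho\,S_J^2},\qquad V_J=\frac{\langle(Q_l-S_J)(Q_{l+4}-S_J)\rangle_J}{S_J^2},$$
where $\varrho=a\iint_{[0,1]^2}\log\big(1-(4+t-t')^{-2}\big)\,dt\,dt'<0$. The subscripts $1,2$ stand for $J=E_1,E_2$. Finally, let
$$\hat C(k)=\sqrt{2\pi k}\;S_1e^{-kU_1/2},\qquad\hat m=\frac{2\log(S_1/S_2)}{U_1-U_2}.$$
Any estimator is set to $1$ when its formula is undefined.

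**Theorem 5.1.** *Assume (1.2) and (1.4), and let $C>0$.*

1. *If $\gamma>1$ and $n=m$, then $\hat C(m)\to C$ in probability.*
2. *If $\gamma>2$ and $n=\lfloor N^{1/2}\rfloor$, then $\hat m/m\to1$ and $\hat C(\hat m)\to C$ in probability.*
3. *If $\gamma>3$, then the estimator $m^*$ constructed below satisfies $\mathbb P(m^*=m)\to1$. It depends only on $h$ and the observations.*

Proposition 4.2(a), applied with $\varepsilon$ and with $0$, reduces the proof to $\varepsilon=0$. From now on we use the smooth kernel. Let $e^{-v}=n\delta$, and put
$$z_l=\frac1n\sum_{i=ln}^{ln+n-1}y_v(i\delta),\qquad\bar y_J=\langle z_l\rangle_J,\qquad\sigma_J^2=m\langle(z_l-\bar y_J)^2\rangle_J .$$
Thus $\bar y_J=\xi+\mathcal O(m^{-1/2})$ and $\sigma_J^2=\mathcal O(1)$. The next two propositions are proved in Appendix B.

**Proposition 5.2.** *Let $m\le n\le N/20$, and let $J$ contain $b$ blocks. Then*
$$2\log\frac{\sqrt{2\pi m}\,S_J}C=A+\Big(1+\frac1{4m}\Big)\bar y_J^2+\frac{1+\xi^2}m\sigma_J^2+O_\prec\big((bm)^{-1/2}+m^{-3/2}\big), \tag{5.1}$$
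$$mU_J=\bar y_J^2+\frac1m\,\mathsf p(\xi^2,\sigma_J^2)+O_\prec\big(b^{-1/2}+m^{-3/2}\big), \tag{5.2}$$
$$mV_J=\xi^2(\sigma_J^2-\mathsf c)+O_\prec\big(b^{-1/2}+m^{-1/2}\big). \tag{5.3}$$
*Here $A=\mathcal O(1/m)$ does not depend on $J$. The number $\mathsf c$ and the polynomial $\mathsf p$ depend only on $h$, $n$ and the fixed kernel. The number $\mathsf c$, and the degree and coefficients of $\mathsf p$, are bounded.*

Exact recovery also uses the phase. Take $n=\lfloor N^{1/3}\rfloor$ and $\ell=n^2\delta$, and define
$$\mathsf g(t)=\frac a{n^2}\sum_{i=0}^{n^2-1}\int_{-\infty}^{\log n}\big[\rho\big(e^u(t-i/n^2)\big)-\mathbf 1_{u<0}\big]\,du .$$
Uniformly on $[0,3]$, this converges to a constant minus $a\int_0^1\log|t-t'|\,dt'$. The values of the limit on $[0,1]$ exceed those on $[2,3]$ by at least $a$.

Let $f=\mathbf 1_{[0,1]}-\mathsf w\mathbf 1_{[2,3]}$, with $\mathsf w$ chosen so that $\int fe^{-\mathsf g}=0$. For large $n$ we then have $0<\mathsf w<1$ and $\int fe^{\mathsf g}\ge c$. For $1\le j\le n-3$, put
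$$f_j(t)=f(t/\ell-j),\qquad J_j=\{jn,\dots,jn+n-1\},\qquad\mathsf b=\frac a2\log n-\frac{\int f\mathsf g\,e^{\mathsf g}}{2\int fe^{\mathsf g}} .$$

**Proposition 5.3.** *If $\gamma>3$, there are $c>0$ and a real variable $\mathcal R_0\ge c-O_\prec(m^{-1/2})$ such that*
$$\frac1{n-3}\sum_j\ell^{-h}M_0(f_j)\,e^{-\mathrm i\theta_m(\bar y_{J_j})}=\mathcal R_0\,e^{\mathrm i\mathsf bs}+O_\prec(m^{-1/2-c}).$$

*Proof of Theorem 5.1.* **Part 1.** Here $B\ge m^c$. Subtracting (5.2) from (5.1) gives $\log(\hat C(m)/C)=O_\prec(m^{-c})$.

**Part 2.** Here $n\ge m$ and $B\ge m^{1+c}$. Both $2\log(S_1/S_2)$ and $m(U_1-U_2)$ equal $\bar y_1^2-\bar y_2^2+O_\prec(m^{-1/2-c})$.

The Gaussian variable $\sqrt m(\bar y_1-\bar y_2)$ has variance bounded below, since the contribution of the levels $0\le u\le1$ has a positive limit. Also $\bar y_1+\bar y_2=2\xi+\mathcal O(m^{-1/2})$. Hence the probability of the event
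$$1/R\le|\xi|\le R,\qquad\sqrt m\,|\bar y_1^2-\bar y_2^2|\ge1/R \tag{5.4}$$
tends to one as $m\to\infty$ and then $R\to\infty$. On (5.4), outside an event of vanishing probability, $\hat m/m=1+O(m^{-c})$. The claim for $\hat C(\hat m)$ follows as in Part 1.

**Part 3.** Now $n=\lfloor N^{1/3}\rfloor\ge m^{1+c}$ and $B\ge m^{2+c}$, so the argument of Part 2 still applies. All bounds below hold on (5.4), outside an event of vanishing probability. They are uniform over $J\in\{E_1,E_2,J_1,\dots,J_{n-3}\}$.

*Step 1: locating $m$ within $o(\sqrt m)$.* By (5.2) and (5.3), the statistics $\hat\xi^2=\hat mU_1$ and $\hat\sigma_J^2=\mathsf c+V_J/U_1$ estimate $\xi^2$ and $\sigma_J^2$ with error $O(m^{-c})$. For $e=1,2$, define
$$\tilde U_e=U_e-\frac{\mathsf p(\hat\xi^2,\hat\sigma_e^2)}{\hat m^2},\qquad\tilde S_J=\Big(1+\frac1{4\hat m}\Big)^{-1}\Big[2\log\frac{S_J}{S_1}-\frac{1+\hat\xi^2}{\hat m}\big(\hat\sigma_J^2-\hat\sigma_1^2\big)\Big].$$
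By (5.1) and (5.2),
$$m\tilde U_e=\bar y_e^2+O(m^{-1-c}),\qquad\tilde S_J=\bar y_J^2-\bar y_1^2+O(m^{-1-c}). \tag{5.5}$$
Therefore $\tilde m=\tilde S_2/(\tilde U_2-\tilde U_1)$ equals $m+O(m^{1/2-c})$.

*Step 2: definition of $m^*$.* Call an integer $k$ a candidate if $|k-\tilde m|\le\sqrt{\tilde m}/\log N$. Then $m$ is a candidate, and every candidate satisfies $|k-m|=o(\sqrt m)$. Put
$$\hat y_j(k)=\big(k\tilde U_1+\tilde S_{J_j}\big)^{1/2},\qquad\mathcal R(k)=e^{-\mathrm i\mathsf b\tilde U_1^{1/2}}\sum_je^{-\mathrm i\theta_k(\hat y_j(k))}\int f_j\,dX^\varepsilon .$$
The integrals are linear combinations of observations. Let $m^*$ be a candidate minimizing $|\sin\arg\mathcal R(k)|$.

*Step 3: the minimizer is $m$.* Changing the sign of $\mathcal W$ multiplies the data by $(-1)^m$ and leaves $m^*$ unchanged. So we may assume $\xi>0$. By (5.5), $\hat y_j(m)=\bar y_{J_j}+O(m^{-1-c})$ and $\tilde U_1^{1/2}=s+O(m^{-1+o(1)})$. For real $k$ in the candidate range,
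$$\frac d{dk}\vartheta_k(\hat y_j(k))=\frac{\hat y_j(k)}{2\sqrt k}+\frac{\sqrt k\,\tilde U_1}{2\hat y_j(k)}+O(m^{-3/2})=s+O(m^{-1+o(1)}).$$
Hence, with $d=k-m$,
$$\theta_k(\hat y_j(k))=\theta_m(\bar y_{J_j})+d\,(s-\pi/2)+O\big((1+|d|)\,m^{-1/2-c}\big).$$
Up to the negligible truncation error, $\int f_j\,dX^0$ is a positive multiple of $\ell^{-h}M_0(f_j)=\mathcal O(1)$, with a factor independent of $j$. Proposition 5.3 now gives
$$|\sin\arg\mathcal R(k)|=\big|\sin\big(d\,(s-\pi/2)\big)\big|+O\big((1+|d|)\,m^{-1/2-c}\big).$$
Recall that $s\ge1/(R\sqrt m)$ and $ds=o(1)$. The right side is $o(s)$ for $d=0$. It is at least $|d|s/2$ for even $d\ne0$, and at least $1/2$ for odd $d$. Thus $m^*=m$. ∎

## Appendix A. Proof of Proposition 4.2

**Lemma A.1.** *Let $\eta^{(0)},\dots,\eta^{(N-1)}$ be independent standard Gaussian vectors in $\mathbb R^d$, independent of a $\sigma$-field $\mathcal G$. Suppose that, given $\mathcal G$, the variables $F_i,D_i$ depend only on $\eta^{(i)}$ and are in $L^2$ together with their first two weak derivatives. Write $[F_i]=|F_i|+|\nabla F_i|+|\nabla^2F_i|$. For $\Lambda\ge1$, let*
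$$\mathfrak p=\mathbb P\big(\exists i:\ |\nabla F_i|<2/\Lambda\ \text{ or }\ |\nabla D_i|>1/(4\Lambda)\big),\qquad\Theta_i=1+[F_i]+[D_i].$$
*Then $d_{TV}(F,F+D)$ is bounded by each of*
$$\mathfrak p+K\Lambda^2\sqrt d\sum_i\|[D_i]\|_2\|\Theta_i\|_2,\qquad\mathfrak p+K\Lambda^2\big(1+\sqrt{N\mathfrak p}\big)\Big(\sum_i\|[D_i]\Theta_i\|_2^2\Big)^{1/2}.$$

*Proof.* Let $\varsigma$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $\tau\in[0,1]$ put $F^\tau=F+\tau D$ and
$$\chi_i=\varsigma(\Lambda|\nabla F_i|)\big(1-\varsigma(4\Lambda|\nabla D_i|)\big),\qquad\chi=\prod_i\chi_i,\qquad u_i=\chi_iD_i\frac{\nabla F_i^\tau}{|\nabla F_i^\tau|^2}.$$
Then $\mathbb P(\chi\ne1)\le\mathfrak p$. Where $\chi_i\neq0$ we have $|\nabla F_i^\tau|\ge1/(2\Lambda)$. Hence $|u_i|\le2\Lambda[D_i]$ and $|\nabla u_i|\le K\Lambda^2[D_i]\Theta_i$.

Let $T_i=\eta^{(i)}\cdot u_i-\operatorname{div}u_i$. For smooth $\psi:\mathbb R^N\to[0,1]$ with bounded gradient, Gaussian integration by parts gives
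$$\frac d{d\tau}\mathbb E[\chi\,\psi(F^\tau)]=\mathbb E\Big[\psi(F^\tau)\sum_iT_i\prod_{j\ne i}\chi_j\Big].$$
The first bound follows from $\mathbb E|T_i|\le\sqrt d\,(\|u_i\|_2+\|\nabla u_i\|_1)$.

For the second, bound the modulus of the derivative by $\mathbb E|\sum_iT_i|+\sum_i\mathbb E[\mathbf 1_{\chi\ne1}|T_i|]$. Given $\mathcal G$, the $T_i$ are independent and centred. So this is at most $(1+\sqrt{N\mathfrak p})(\sum_i\mathbb ET_i^2)^{1/2}$. Finally, $\mathbb ET_i^2\le\mathbb E|u_i|^2+\mathbb E|\nabla u_i|^2$. ∎

*Proof of Proposition 4.2.* **Step 1: local Gaussian coordinates.** Let
$$L=\log m,\qquad d=\lceil L^2\rceil,\qquad\ell_0=\delta/(2d),\qquad\ell_1=\ell_0/L^4,\qquad\Lambda=L^6 .$$
Divide each sampling interval into $d$ equal parts, with midpoints $t_j$. Fix a smooth nonzero function $b\ge0$ supported in $[-\frac12,\frac12]$. Let $\eta_j=\mathcal W(\mathsf e_j)$, where $\mathsf e_j(u,z)$ is the $L^2$ normalization of
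$$\mathbf 1_{[0,1]}(u+\log\ell_1)\;(1+\varepsilon\partial_z)\big[b((z-t_j)/\ell_1)\big].$$
These functions have disjoint supports. Let $\eta^{(i)}$ collect the $\eta_j$ of the $i$-th sampling interval. Let $\mathcal G$ be generated by $\xi$ and the noise orthogonal to all the $\mathsf e_j$.

The coefficient of $\eta_j$ in $\sqrt m\,Y_{v_*}$ and in $\sqrt m\,Y_\infty$ is
$$\psi_j^\kappa(t)=\sqrt a\iint e^{(1+\kappa)u/2}\varphi(e^u(t-z))\,\mathsf e_j(u,z)\,du\,dz .$$
It is bounded and supported in $|t-t_j|\le\ell_1$, and $\partial_\kappa\psi_j^\kappa=\mathcal O(1)$. Convolution with $e_\varepsilon$ inverts $1+\varepsilon\partial$, so $\psi_j^\kappa*e_\varepsilon$ is supported in the same interval. Given $\mathcal G$, the $i$-th increments of $X^\varepsilon$ and of $Z_{v_*}$ therefore depend only on $\eta^{(i)}$.

For $t_j$ in the $i$-th interval,
$$\partial_jF_i=N^hM_1(\psi_j^\kappa),\qquad\partial_j^2F_i=\sqrt{1-\mu}\,N^hM_2\big((\psi_j^\kappa)^2\big), \tag{A.1}$$
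and mixed derivatives vanish. Lemma 2.3 gives $[F_i]=\mathcal O(1)$.

**Step 2: nondegeneracy.** We show that, given $\xi=x\in[-R,R]$,
$$\mathbb P\big(\min_i|\nabla F_i|<2/\Lambda\big)\ \text{ decays faster than every power of }m. \tag{A.2}$$
By Lemma 2.3(a), $\partial_jF_i=-N^h\Xi_j+\mathcal O(m^{-1/2})$, where $\Xi_j=e^{av_*/2}\int\psi_j^0\sin(\theta+\Phi_{v_*})$. Let $e^{-v_0}=\ell_0$. Given $\mathcal F_{v_0}$, the $\Xi_j$ are independent. Put $\phi=\theta+\Phi_{v_0}$ and $\bar K(t)=a\int_{v_0}^{v_*}\rho(e^ut)\,du\ge0$. Then
$$\mathbb E[\Xi_j^2\mid\mathcal F_{v_0}]=\frac{\ell_0^{-a}}2\iint\psi_j^0(t)\psi_j^0(t')\Big[e^{\bar K(t-t')}\cos(\phi_t-\phi_{t'})-e^{-\bar K(t-t')}\cos(\phi_t+\phi_{t'})\Big]dt\,dt'.$$
The second term contributes $O(\ell_0^{-a}\ell_1^2)=o(\ell_1^{2h})$. For the first we use three facts.

* For $e^{-v_*}\le|t|\le2\ell_1$ we have $\ell_0^{-a}e^{\bar K(t)}=(e^{-a}+o(1))|t|^{-a}$. Smaller $|t|$ contribute negligibly.
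* On each support, $\phi$ has Brownian increments with variance $2a|t-t'|/\ell_0$. So all its oscillations there are at most $L^{-1/2}$, except with probability $KNd\,e^{-cL^3}$.
* Since $\varepsilon/\ell_1\to0$, the profile $\psi_j^0(t_j+\ell_1\,\cdot)$ converges uniformly to a continuous, nonnegative, nonzero function.

Outside the exceptional event, it follows that $\mathbb E[\Xi_j^2\mid\mathcal F_{v_0}]\ge c\ell_1^{2h}$.

The martingale ending at $\Xi_j$ is bounded by $K\ell_1\ell_0^{-a/2}\le K\ell_1^h$ at level $v_0$. Its bracket is at most $K\ell_1^{2h}$, as in (2.5). Hence $\mathbb E[\Xi_j^4\mid\mathcal F_{v_0}]\le K\ell_1^{4h}$. By the Paley–Zygmund inequality, $|\Xi_j|\ge c\ell_1^h$ with conditional probability at least $c$. Every sampling interval contains such a $t_j$, except with probability $Ne^{-cd}$. Since $h<1$, we have $\Lambda(N\ell_1)^h\to\infty$, and (A.2) follows.

**Step 3: conclusion.** For (b), let $D=F^{m',x'}-F^{m,x}$. Lemma 2.3(b) and (A.1) give $[D_i]=\mathcal O(\Delta)$. Together with (A.2), this shows that $\mathfrak p$ decays faster than every power of $m$. The second bound of Lemma A.1 is then $o(1)+m^{o(1)}\sqrt N\Delta$, which tends to zero.

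For (a), condition on $|\xi|\le R$. Apply the first bound to $e^{\xi^2/4}F$, with
$$D_i=\alpha_m^{-1}(\pi m/2)^{1/4}N^h\,(Z^\varepsilon-Z_{v_*})(\mathbf 1_{[i\delta,(i+1)\delta]}).$$
Lemma 2.2, (2.2) and (1.4) give $\|D_i\|_2\le K\delta m^{-7/4}$. Since $D_i$ lies in the $m$-th chaos, $\|[D_i]\|_2\le Km\|D_i\|_2\le K\delta m^{-3/4}$. Conditioning changes only the constant. So $\mathfrak p\to0$, and the bound is $\mathfrak p+m^{-3/4+o(1)}$. Now let $R\to\infty$. ∎

## Appendix B. Proofs of Propositions 5.2 and 5.3

By (2.2) we may compute the statistics from $\sqrt C\,Z_{v_*}$. We also multiply $q_i$ by $\sqrt{2\pi m}/C$, keeping the same notation. Then $q_i=\mathcal O(1)$ by Lemma 2.3. Put $\Psi(y)=\exp\big((1+\frac1{4m})y^2/2\big)$.

### B.1 Technical lemmas

**Lemma B.1.** *Let $e^{-v}=\nu\delta$ with $1\le\nu\le N$. There is a deterministic $A_v=1+\mathcal O(1/m)$ such that*
$$\mathbb E[q_i\mid\mathcal F_v]=A_v\Psi(y_v(i\delta))+\mathcal O(\nu^{-2}+m^{-2}).$$

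*Proof.* Consider the $j$-th normalized square in $q_i$. Write $t=i\delta+2^{j+1}\delta\tau$ with $|\tau|\le\frac12$, and similarly $t'$. Apply (2.1) with $\sigma^2=e^{\kappa v}$ and $b=(K_{v_*}-K_v)(t-t')$. The region $|t-t'|<e^{-v_*}$ is negligible by Cramér's inequality.

Elsewhere, define $\lambda\in[0,av_*]$ by $\sigma^2+b=\sigma^2e^{\lambda/m}$. Since $\rho$ is smooth and even, $K_v(t-t')=\sigma^2(1+O(\kappa\nu^{-2}))$. Hence
$$\lambda=\log c_\kappa^m+a\log\frac\nu{2^{j+1}|\tau-\tau'|}+O(\nu^{-2}). \tag{B.1}$$
The conditional expectation of the $j$-th square is thus
$$h(2h-1)\iint|\tau-\tau'|^{-a}\;\mathbf E\big[2P_r(y_v(t))P_r(y_v(t'))\big]\,d\tau\,d\tau'+\mathcal O(\nu^{-2}),$$
where $r\sim\mathrm{Bin}(m,1-e^{-\lambda/m})$. The values $r>(\log m)^3$ are negligible, since $\mathbb P(r\ge k)\le\lambda^k/k!$.

For the other values of $r$ and $k\le2$, we have $\partial_t^kP_r(y_v(t))=\mathcal O(e^{kv})$. Expand in $(t,t')$ around $(i\delta,i\delta)$. The linear terms cancel under $(\tau,\tau')\mapsto(-\tau,-\tau')$. So both arguments may be replaced by $y=y_v(i\delta)$, at cost $\mathcal O(\nu^{-2})$.

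We have $\theta_{m-r}(y)=\theta_m(y)+r\pi/2+rc_1+r^2c_2+\mathcal O(m^{-2})$, where $c_1=O(m^{-1/2})$ and $c_2=O(m^{-3/2})$ depend only on $m,y$. Lemma 2.1 therefore gives
$$2P_r(y)^2=\Psi(y)\Big(1+\frac{2r-1}{4m}\Big)+(-1)^r\sum_{k=0}^3b_k\,(r)_k+\mathcal O(m^{-2}).$$
Here $(r)_k$ is the falling factorial, and the $b_k=b_k(m,y)$ are bounded. Moreover,
$$\mathbf E\big[(-1)^r(r)_k\big]=(-1)^k(m)_k\,(1-e^{-\lambda/m})^k\,(2e^{-\lambda/m}-1)^{m-k}.$$
Up to $\mathcal O(m^{-2})$, this is $e^{-2\lambda}$ times a polynomial in $\lambda$ of degree at most $k+2$.

By (B.1), the alternating part is thus $4^{aj}$ times a polynomial in $j$ of degree at most five, up to $\mathcal O(\nu^{-2}+m^{-2})$. The coefficients $\beta_j$ annihilate it. The remaining part has the stated form, because $\sum_j\beta_j=1$ and $\mathbf Er=\mathcal O(1)$. ∎

We repeatedly use the following consequence of the Marcinkiewicz–Zygmund and Minkowski inequalities.

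(∗) *Suppose that $M$ variables of size $\mathcal O(b)$ are centred given $\mathcal F_v$ and split into $O(\nu)$ families, each consisting of conditionally independent variables. Then their average is $\mathcal O(b\sqrt{\nu/M})$.*

**Lemma B.2.** *Let $1\le\nu_0\le M\le1/\ell\le N$. Attach variables $\zeta_1,\dots,\zeta_M=\mathcal O(1)$ to consecutive points of a grid of mesh $\ell$. Suppose that each depends only on $\xi$ and on the fields $(Y_v)_{v\ge0}$ within distance $K\ell$ of its point. Write $\mathbb E_\nu=\mathbb E[\,\cdot\mid\mathcal F_v]$ for $e^{-v}=\nu\ell$. If $\mathbb E_\nu\zeta_i=\bar\zeta+\mathcal O(\nu^{-1}+m^{-1/2})$ for $1\le\nu\le\nu_0$, with $\bar\zeta$ independent of $\nu$, then*
$$\frac1M\sum_i\big(\zeta_i-\mathbb E_{\nu_0}\zeta_i\big)=\mathcal O\Big(M^{-1/2}\big(1+\sqrt{\nu_0/m}\big)\Big).$$

*Proof.* Telescope along $\nu=\nu_0,\nu_0/2,\dots$ until $\nu\in[1,2)$, and then pass to $\zeta_i$ itself. The difference at level $\nu$ is conditionally centred and of size $\mathcal O(\nu^{-1}+m^{-1/2})$. Indices spaced $K\nu$ apart give conditionally independent differences. Apply (∗) and sum over the $O(\log m)$ levels. ∎

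Now fix $e^{-v}=n\delta$. An *increment at $l$* is a variable $\sqrt m\,(y_v(t)-y_v(t'))$ with $t,t'\in[ln\delta,(l+6)n\delta]$.

**Lemma B.3.** *Let $\Pi_0$ be a linear combination of products of $d\le4$ increments at $0$, with coefficients independent of $m$ and of bounded total mass. Let $\Pi_l$ be its translate by $l$ blocks. Let $g$ have four derivatives, locally bounded uniformly in $m$. Then, for $|J|=b$,*
$$\langle g(z_l)\Pi_l\rangle_J=\sum_{\substack{0\le k\le d\\k\equiv d\ (\mathrm{mod}\ 2)}}\pi_k\,m^{-k/2}\langle g^{(k)}(z_l)\rangle_J+O_\prec(b^{-1/2}+m^{-2}).$$
*For even $d$, $\pi_0=\mathbb E\Pi_0$. Each $\pi_k$ is within $O(1/m)$ of a bounded number that does not depend on $m$.*

*Proof.* Replace $g$ by its cubic Taylor polynomial at $\xi$, at cost $O_\prec(m^{-2})$. Its coefficients do not depend on $l$. So it suffices to treat a fixed polynomial $\mathsf q$ of $\phi_l=\sqrt m(z_l-\xi)$, under the unconditioned law.

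The function $m\operatorname{Cov}(y_v(0),y_v(t))=a\int_{-\infty}^ve^{\kappa(u-v)}\rho(e^ut)\,du$ has derivative bounded by $K\min(e^v,1/|t|)$. In the same way, the covariance of an increment with $\sqrt m\,\xi$ is $O(n\delta)=O(1/b)$. Hence an increment at $l$ has covariance $O(1/(1+|l-l'|))$ with $\phi_{l'}$ and with every increment at $l'$. Also $\operatorname{Var}\phi_l=O(\log m)$.

Expand $\Pi_l$ into Wick products ${:}\zeta_1\cdots\zeta_k{:}$ of increments, with $k\equiv d\pmod 2$. By Wick's formula,
$$\mathsf q(\phi_l)\,{:}\zeta_1\cdots\zeta_k{:}\;=\;\mathsf q^{(k)}(\phi_l)\prod_{i}\operatorname{Cov}(\zeta_i,\phi_l)+\mathsf r_l .$$
Here $\mathsf r_l$ is a combination of Wick products, each containing an increment at $l$. Thus $|\mathbb E\,\mathsf r_l\mathsf r_{l'}|\le m^{o(1)}/(1+|l-l'|)$. Hypercontractivity bounds $\langle\mathsf r_l\rangle_J$ by $m^{o(1)}b^{-1/2}$ in every $L^p$.

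Finally, replace $\operatorname{Cov}(\zeta_i,\phi_l)$ by $\operatorname{Cov}(\zeta_i,\sqrt m\,z_l)$, at cost $O(1/b)$. The resulting coefficients $\pi_k$ do not depend on $l$. They are polynomials in values of $a\int_{-\infty}^0e^{\kappa u}(\rho(e^ut)-1)\,du$ with $|t|\le6$. Setting $\kappa=0$ changes them by $O(1/m)$. ∎

### B.2 Proof of Proposition 5.2

Let $\bar Q_l=\mathbb E[Q_l\mid\mathcal F_v]$ and $\bar S_J=\langle\bar Q_l\rangle_J$. Since $n\ge m$, Lemma B.1 gives
$$\bar Q_l=\frac{A_v}n\sum_{i=ln}^{ln+n-1}\Psi(y_v(i\delta))+\mathcal O(m^{-2}). \tag{B.2}$$
It also verifies the hypothesis of Lemma B.2 for $\zeta_i=q_i$, with $\bar\zeta=\Psi(\xi)$. Taking $\nu_0=n$, we obtain
$$Q_l-\bar Q_l=\mathcal O(m^{-1/2}),\qquad S_J-\bar S_J=\mathcal O((bm)^{-1/2}). \tag{B.3}$$
We also use Taylor's formula in the form
$$\langle g(z_l)\rangle_J=g(\bar y_J)+\frac{g''(\xi)}{2m}\sigma_J^2+O_\prec(m^{-3/2}). \tag{B.4}$$

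**Proof of (5.1).** Expand (B.2) to second order around $z_l$. The linear term vanishes. By Lemma B.3, the average of the quadratic term is a constant times $\Psi''(\xi)/m$, within the stated error. This part is absorbed into $A$. Now apply (B.4) to $\Psi$, use (B.3) and $\Psi''/\Psi=1+y^2+O(1/m)$, and take logarithms.

**Proof of (5.2).** Let $D_l=Q_{l+1}-Q_l$ and $\bar D_l=\bar Q_{l+1}-\bar Q_l$. Both are $\mathcal O(m^{-1/2})$. The time sets on which $D_l$ and $D_{l+4}$ depend are more than $n\delta$ apart. So $\mathbb E[D_lD_{l+4}\mid\mathcal F_v]=\bar D_l\bar D_{l+4}$, and (∗) gives
$$m\langle D_lD_{l+4}\rangle_J=m\langle\bar D_l\bar D_{l+4}\rangle_J+\mathcal O(b^{-1/2}).$$
Expanding (B.2) to third order around $z_l$, we find
$$\frac{m\bar D_l\bar D_{l+4}}{A_v^2}=\Psi'^2\,\Pi_{2,l}+\frac{\Psi'\Psi''}{\sqrt m}\,\Pi_{3,l}+\frac{\Psi''^2\,\Pi_{4,l}+\Psi'\Psi'''\,\Pi_{4,l}'}m+\mathcal O(m^{-3/2}).$$
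The derivatives are evaluated at $z_l$. The factors $\Pi_{d,l}$ and $\Pi_{4,l}'$ are as in Lemma B.3, with the indicated degrees. In particular $\Pi_{2,l}=m(z_{l+1}-z_l)(z_{l+5}-z_{l+4})$.

The mean $\mathbb E\Pi_{2,l}$ is the midpoint sum, with mesh $1/n$, of
$$mc_\kappa\big[2(4+t-t')^{-\kappa}-(3+t-t')^{-\kappa}-(5+t-t')^{-\kappa}\big]$$
over $[0,1]^2$. It therefore equals $\varrho+\varrho'/m+O(m^{-2})$ for a constant $\varrho'$. Lemma B.3 gives
$$\frac{m\langle\bar D_l\bar D_{l+4}\rangle_J}{A_v^2}=\varrho\,\langle\Psi'(z_l)^2\rangle_J+\frac{e^{\xi^2}\mathsf p_0(\xi^2)}m+O_\prec(b^{-1/2}+m^{-3/2}).$$
The term of order $1/m$ is a linear combination of $\Psi'^2$, $(\Psi'^2)''$, $(\Psi'\Psi'')'$, $\Psi''^2$ and $\Psi'\Psi'''$ at $\xi$. Up to $O(1/m)$, each of these is $e^{\xi^2}$ times an even polynomial. So $\mathsf p_0$ can be taken independent of $m$. Apply (B.4) to $\Psi'^2$ and divide by the expansion of $\varrho S_J^2/A_v^2$ found above. Since $\Psi'/\Psi=(1+\frac1{4m})y$, this yields (5.2).

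**Proof of (5.3).** By (B.3) and (∗), the numerator of $V_J$ equals
$$\langle(\bar Q_l-\bar S_J)(\bar Q_{l+4}-\bar S_J)\rangle_J+\mathcal O(b^{-1/2}/m).$$
By (B.2), $\bar Q_l-\bar S_J=\Psi'(\xi)(z_l-\bar y_J)+\mathcal O(1/m)$. Polarization gives
$$m\langle(z_l-\bar y_J)(z_{l+4}-\bar y_J)\rangle_J=\sigma_J^2-\frac m2\langle(z_{l+4}-z_l)^2\rangle_J+\mathcal O(1/b).$$
Lemma B.3 replaces the subtracted term by a constant $\mathsf c$, with error $O_\prec(b^{-1/2}+1/m)$. Divide by $S_J^2=\Psi(\xi)^2+\mathcal O(m^{-1/2})$. ∎

### B.3 Proof of Proposition 5.3

Let $\Phi_{u,j}$ be the average of $\Phi_u(i\delta)$ over the $n^2$ indices in the blocks of $J_j$. By (2.3),
$$\theta_m(\bar y_{J_j})=\theta+\Phi_{v,j}-\tfrac12avs+\mathcal O(1/m).$$
Put $\omega=\mathrm i+s/2$ and $\zeta_j(w)=\ell^{-h}\mathcal M_w(f_j)e^{-\mathrm i\Phi_{v,j}}$ for $w\in\{\omega,\bar\omega\}$. By Lemma 2.3(a), $\zeta_j(w)=\mathcal O(1)$, and the $j$-th summand in the proposition is
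$$\tfrac12e^{\mathrm iavs/2}\big[\zeta_j(\omega)+e^{-2\mathrm i\theta}\zeta_j(\bar\omega)\big]+\mathcal O(1/m). \tag{B.5}$$

Let $e^{-u}=\nu\ell$ with $1\le\nu\le\nu_0:=m^{3/4}$, and let $t$ lie in the support of $f_j$. Given $\mathcal F_u$,
$$\operatorname{Cov}(\Phi_{v_*}(t),\Phi_{v,j})=a\log\nu+\mathsf g(t/\ell-j)+O(\nu^{-2}),\qquad\operatorname{Var}\Phi_{v,j}=a\log\nu+\bar{\mathsf g}+O(\nu^{-2}),$$
where $\bar{\mathsf g}=n^{-2}\sum_{i<n^2}\mathsf g(i/n^2)$. Also $\Phi_u(t)-\Phi_{u,j}=\mathcal O(1/\nu)$. The Gaussian Laplace transform gives
$$\mathbb E_\nu\zeta_j(w)=\ell^{a/2}e^{-w^2au/2}\,\nu^{-\mathrm iwa-a/2}\,e^{(w-\mathrm i)\Phi_{u,j}-\bar{\mathsf g}/2}\Big[\int fe^{-\mathrm iw\mathsf g}+\mathcal O(1/\nu)\Big].$$
Now $\ell\nu e^u=1$, $-\mathrm i\omega=1-\mathrm is/2$ and $-\mathrm i\bar\omega=-1-\mathrm is/2$. Since $\int fe^{-\mathsf g}=0$, we obtain
$$\mathbb E_\nu\zeta_j(\omega)=e^{s\Phi_{u,j}/2-\bar{\mathsf g}/2}\,\ell^{\mathrm ias/2}\int fe^{(1-\mathrm is/2)\mathsf g}+\mathcal O(\nu^{-1}+m^{-1}),$$
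$$\mathbb E_\nu\zeta_j(\bar\omega)=\mathcal O(\nu^{-2a}m^{-1/2}+\nu^{-1}).$$

Both families satisfy the hypothesis of Lemma B.2. In the average of (B.5), we may therefore replace each $\zeta_j$ by $\mathbb E_{\nu_0}\zeta_j$, at cost $\mathcal O(n^{-1/2})=\mathcal O(m^{-1/2-c})$. At $\nu=\nu_0$, the errors in the last two displays are also $\mathcal O(m^{-1/2-c})$.

Since $\ell e^v=n$, the definition of $\mathsf b$ gives
$$e^{\mathrm iavs/2}\,\ell^{\mathrm ias/2}\int fe^{(1-\mathrm is/2)\mathsf g}=e^{\mathrm i\mathsf bs}\int fe^{\mathsf g}+O(1/m).$$
The proposition follows with
$$\mathcal R_0=\frac{e^{-\bar{\mathsf g}/2}}2\Big(\int fe^{\mathsf g}\Big)\frac1{n-3}\sum_je^{s\Phi_{u,j}/2},\qquad e^{-u}=\nu_0\ell,$$
because the last average is real and equals $1+\mathcal O(m^{-1/2})$. ∎
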